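\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsthm,amsmath}

\def\R{\mathbb{R}}
\def\PP{\mathcal{P}}
\def\FF{\mathcal{F}}
\def\GG{\mathcal{G}}
\def\Pimn{\Pi(\mu,\nu)}
\def\eps{\varepsilon}
\DeclareMathOperator{\spt}{spt}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{On the Decomposition of Optimal Transportation Plans\\ between Arbitrary Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Auricchio and Veneroni proved that two finitely supported measures admit, for every cost, an optimal plan that is the sum of two deterministic plans. We show that a pair of Borel probability measures has this property if and only if at least one of them is purely atomic. We then consider the quadratic cost on $\R^d$, with no regularity assumption on the measures. In the plane, three deterministic plans always suffice, and two do not. Countably many always suffice if and only if $d\le 3$. In dimension four, the unique optimal plan can vanish on the graph of every Borel map, in either direction.
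\end{abstract}

\noindent AMS: 49Q22, 28A35, 05C70.

\section{Introduction}

The Optimal Transport problem asks for the least expensive way of moving a probability measure $\mu$ onto another one, $\nu$. Monge \cite{Monge} required the motion to be given by a map, while Kantorovich \cite{Kantorovich} allowed mass to split. A basic question is how much splitting an optimal plan needs.

When $\mu$ is regular, much is known. For the quadratic cost on $\R^d$, one map suffices if $\mu$ does not charge Lipschitz hypersurfaces \cite{Brenier,GM96}, and two suffice for suitable measures on boundaries of convex bodies \cite{GM00}. Weakened twist conditions on the cost give a graph and an antigraph \cite{AKM}, or countably many graphs \cite{Moameni}. These results use the regularity of $\mu$ to differentiate a Kantorovich potential. For arbitrary marginals, a quadratic optimal plan lies on a $d$-dimensional Lipschitz manifold \cite{MPW}, but this does not limit the splitting.

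At the opposite end, Auricchio and Veneroni \cite{AV} showed that between finitely supported measures some optimal plan is induced by two maps, one in each direction. For two countably supported measures, this follows from the acyclicity of extreme plans \cite{Letac,Denny}. Hestir and Williams \cite{HW} described general extreme plans in a similar way, but their maps come from the axiom of choice and need not be measurable. Indeed, Losert \cite{Losert} found an extreme doubly stochastic measure that is not concentrated on countably many measurable graphs.

In this paper, we first find the exact range of the theorem of \cite{AV}. It holds, with Borel maps, when one measure is purely atomic and the other is arbitrary. For every other pair of measures, there is a continuous cost for which even countably many maps are not enough (Theorem \ref{th:general}). For the quadratic cost, we then remove the atomicity assumption altogether. Some optimal plan is induced by three maps if $d=2$, and by countably many if $d=3$ (Theorem \ref{th:upper}). The number three cannot be lowered, and no such result holds if $d\geq4$ (Theorem \ref{th:lower}). The hardest case is $d=3$, where we combine convex geometry with an entropy estimate.

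\section{Basic Notions on Deterministic Plans}

In this section, we fix the terminology and recall the results we use. The spaces $X,Y$ are Polish, and $\PP(X)$ is the set of Borel probability measures on $X$. The set $\Pimn$ of plans with marginals $\mu\in\PP(X)$ and $\nu\in\PP(Y)$ is convex and weakly compact. A plan is \emph{optimal} for a cost $c$ if it minimizes $\int c\,{\rm d}\pi$ over $\Pimn$. The sections of $\Gamma\subset X\times Y$ are $\Gamma_x\subset Y$ and $\Gamma^y\subset X$, and the conditional measures of $\pi$ are $\pi_x$ and $\pi^y$.

\begin{definition}
A Borel set $F\subset X\times Y$ is a \emph{graph} if each $F_x$ has at most one point, and an \emph{antigraph} if each $F^y$ has at most one point. A plan has \emph{type $(k,l)$} if it is concentrated on the union of $k$ graphs and $l$ antigraphs. It has \emph{countable type} if it is concentrated on countably many graphs and antigraphs. It is \emph{nowhere deterministic} if it vanishes on all graphs and antigraphs.
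\end{definition}

By the Lusin--Novikov theorem \cite[Theorem 18.10]{Kechris}, a Borel set with countable sections $F_x$ is a countable union of graphs of Borel maps with Borel domains. If all sections have at most $k$ points, $k$ graphs suffice. In particular, $\pi$ has type $(k,l)$ exactly when it is a sum of \emph{deterministic plans}
\[
\pi=\sum_{i=1}^k(Id,h_i)_\#\mu_i+\sum_{j=1}^l(g_j,Id)_\#\nu_j,
\]
with Borel maps $h_i:X\to Y$, $g_j:Y\to X$ and measures $\mu_i\le\mu$, $\nu_j\le\nu$.

The result we extend reads as follows. An optimal plan between finitely supported measures is called \emph{trim} if no optimal plan has a support with fewer points.

\begin{theorem}[Theorem 3, \cite{AV}]\label{th:AV}
Let $\mu,\nu$ have full support on a finite set. For any cost, every trim plan has type $(1,1)$.
\end{theorem}

We also need a consequence of Kellerer's duality theorem.

\begin{theorem}[\cite{Kellerer}; Proposition 2.1, \cite{BGMS}]\label{th:Kellerer}
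Let $Z$ be Polish, $\pi\in\PP(Z)$, and let $M\subset Z\times Z$ be Borel. If $\theta(M)=0$ for all $\theta\in\Pi(\pi,\pi)$, then $M\subset(N\times Z)\cup(Z\times N)$ for some $\pi$-null set $N$.
\end{theorem}

\section{Structure of Optimal Plans for a General Cost}

We begin with the part of an extreme plan that touches the atoms. The argument is elementary, and its first half is the classical one of \cite{Letac,Denny}.

\begin{lemma}\label{lm:atoms}
Let $\pi$ be an extreme point of $\Pimn$, and let $S,T$ be the sets of atoms of $\mu,\nu$. The restriction of $\pi$ to $(S\times Y)\cup(X\times T)$ is concentrated on the union of two graphs $F_1\subset S\times T$, $F_2\subset S^c\times T$ and two antigraphs $G_1\subset S\times T$, $G_2\subset S\times T^c$.
\end{lemma}

\begin{proof}
Join $x\in S$ to $y\in T$ when $\pi(\{(x,y)\})>0$. There is no cycle, since alternately adding and subtracting a small mass along it would contradict extremality. Choose a root in each component of this countable forest. The edges from a point of $S$ to its parent form $F_1$, and the others form $G_1$.

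For $y\in T$, write $\pi(\,\cdot\times\{y\})=f_y\mu$. Suppose that $m=\min(f_y,f_{y'})\mu|_{S^c}$ is nonzero for some $y\ne y'$. Being nonatomic, $m$ is the sum of two mutually singular measures $m_1,m_2$ of equal mass. Then $\pi\pm(m_1-m_2)\otimes(\delta_y-\delta_{y'})\in\Pimn$, a contradiction. So for $\mu$-a.e.\ $x\in S^c$ at most one $f_y(x)$ is positive, which gives $F_2$. The set $G_2$ is obtained symmetrically.
\end{proof}

\begin{theorem}\label{th:general}
For $\mu\in\PP(X)$ and $\nu\in\PP(Y)$, the following are equivalent.
\begin{enumerate}
\item[(i)] At least one of $\mu,\nu$ is purely atomic.
\item[(ii)] Every extreme point of $\Pimn$ has type $(1,1)$.
\item[(iii)] For every lower semicontinuous cost $c\geq0$, some optimal plan has type $(1,1)$.
\item[(iv)] For every bounded continuous cost $c\geq 0$, some optimal plan has countable type.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (i)$\Rightarrow$(ii)$\Rightarrow$(iii)$\Rightarrow$(iv)]
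Under (i) we have $\pi(S^c\times T^c)=0$. By Lemma \ref{lm:atoms}, an extreme plan is then concentrated on the graph $F_1\cup F_2$ and the antigraph $G_1\cup G_2$. The optimal plans form a nonempty compact face of $\Pimn$, which contains an extreme point by the Krein--Milman theorem. This gives (iii), and (iv) follows.
\end{proof}

\begin{remark}
Statement (ii) contains Theorem \ref{th:AV}, because trim plans are extreme. Indeed, if a trim plan were the midpoint of two distinct plans, both would be optimal. Moving along the line through them until an entry vanishes would give an optimal plan with smaller support.
\end{remark}

The converse rests on a construction that we use again in Section \ref{sec:lower}.

\begin{definition}
A \emph{tower} is a sequence of finite bipartite configurations $E_n\subset A_n\times B_n$ without isolated vertices, with parent maps $A_{n+1}\to A_n$ and $B_{n+1}\to B_n$ that send $E_{n+1}$ onto $E_n$ with fibres of equal size. We call the elements of $E_n$ edges. We denote by $E\subset A\times B$ the compact inverse limits, and by $\gamma$ the probability measure on $E$ that projects to the uniform measure on each $E_n$. The tower is \emph{rigid} if finite measures on $E$ are determined by their marginals.
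\end{definition}

A tower is rigid if, for every $n$ and $e\in E_n$, the indicator of the set $[e]\subset E$ of points above $e$ has the form $f(a)+g(b)$ on $E$, with $f,g$ continuous. The idea of producing such functions on large pieces of abelian covers is taken from Kun \cite[Lemma 5]{Kun}. We combine it with a doubling of the vertices, and obtain an example of the kind found in \cite{Losert}.

\begin{lemma}\label{lm:tower}
There is a rigid tower for which almost all $\gamma_a$ and $\gamma^b$ are nonatomic. In particular, $\gamma$ is nowhere deterministic and has nonatomic marginals.
\end{lemma}

\begin{proof}
Level $0$ is a single edge. Given level $n$, put $\hat A=A_n\times\{0,1\}$ and $\hat B=B_n\times\{0,1\}$, and let $\hat E\subset\hat A\times\hat B$ consist of all pairs above $E_n$. Choose $N$ with $(1-1/N)^{\#\hat E}\geq1-2^{-n-1}$, and set
\begin{equation}\label{eq:tower}
E_{n+1}=\Big\{\big((a,k),(b,k+\mathbf 1_{(a,b)})\big):\ (a,b)\in\hat E,\ k\in\{1,\dots,N\}^{\hat E}\Big\},
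\end{equation}
where the $\mathbf 1_e$ are the basis vectors of $\mathbb Z^{\hat E}$. Let $A_{n+1},B_{n+1}$ be the two projections of $E_{n+1}$. The indicator that an edge $((a,k),(b,l))$ lies above $e\in\hat E$ equals $l_e-k_e$, so the tower is rigid.

Call a vertex $v$ \emph{full} if every edge at its parent has exactly two lifts at $v$. Every $(a,k)$ is full, and $(b,l)$ is full if $l\in\{2,\dots,N\}^{\hat E}$. Hence at most a fraction $2^{-n-1}$ of $E_{n+1}$ has an endpoint that is not full. By the Borel--Cantelli lemma, for almost every $b=(b_j)_j$ there is $n$ such that $b_j$ is full for all $j>n$. For $m\geq j\geq n$, conditionally on $b_m$, the edge of level $j$ is uniform among the edges at $b_j$, and there are at least $2^{j-n}$ of them. Letting $m\to\infty$, martingale convergence shows that the atoms of $\gamma^b$ have mass at most $2^{n-j}$. As $j$ is arbitrary, $\gamma^b$ is nonatomic. The same argument applies to $\gamma_a$.
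\end{proof}

\begin{lemma}\label{lm:embed}
Let $\alpha$ be a finite nonatomic measure on an inverse limit $A$ of a sequence of finite sets. If the nonatomic part of a finite measure $\mu$ on $X$ has mass greater than $\alpha(A)$, there is a continuous injection $\iota:A\to X$ with $\iota_\#\alpha=\mu|_{\iota(A)}$.
\end{lemma}

\begin{proof}
Call $(W,F)$ admissible if $W\subset A$ is nonempty and clopen, $F\subset X$ is compact and contains no atom, and $\mu(F)>\alpha(W)$. Some pair $(A,F)$ is admissible.

Given an admissible pair, partition $F$ into finitely many Borel sets $F_j$ of small diameter and discard the null ones. Partition $W$ into clopen sets $W_i$ of small diameter. If their masses are small enough, we can allot them to the $F_j$ so that each $F_j$ receives a total mass less than $\mu(F_j)$. By nonatomicity and inner regularity, there are disjoint compact sets $F_i'$, each inside the set allotted to $W_i$, with $\mu(F_i')-\alpha(W_i)$ positive and as small as we wish. The pairs $(W_i,F_i')$ are admissible.

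Iterate, making the diameters and the total excess of each generation tend to zero. The nested sets define a continuous injection $\iota$ with $\mu(\iota(W))=\alpha(W)$ for every $W$ that occurs. These sets determine Borel measures on $A$.
\end{proof}

\begin{proof}[Proof of (iv)$\Rightarrow$(i) in Theorem \ref{th:general}]
Suppose that both nonatomic parts have mass greater than some $\lambda>0$. Take $\gamma$ from Lemma \ref{lm:tower} and apply Lemma \ref{lm:embed} to the marginals of $\lambda\gamma$. We may then regard $A\subset X$ and $B\subset Y$ as compact sets, with $\lambda\gamma$ having marginals $\mu|_A$ and $\nu|_B$.

Choose a compact $V\subset Y\setminus B$ such that $1-\lambda-\nu(V)$ is less than the nonatomic mass of $\mu$ outside $A$. By Lemma \ref{lm:embed}, applied in $X\setminus A$, there is a compact $U\subset X\setminus A$ with $\mu(U)=1-\lambda-\nu(V)$. Put
\[
Z=E\cup(U\times Y)\cup(X\times V),\qquad c=\min\{1,\dist(\cdot,Z)\}.
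\]
We get a plan of zero cost by adding to $\lambda\gamma$ a coupling of $\mu|_U$ with $\nu|_{(B\cup V)^c}$ and a coupling of $\mu|_{(A\cup U)^c}$ with $\nu|_V$. Thus every optimal plan $\pi$ is concentrated on the closed set $Z$, and $\pi(E)\geq1-\mu(U)-\nu(V)=\lambda$. The marginals of $\pi|_E$ must therefore be $\mu|_A$ and $\nu|_B$. By rigidity $\pi|_E=\lambda\gamma$, so $\pi$ does not have countable type.
\end{proof}

\section{An Upper Bound for the Number of Maps in the Quadratic Setting}

From now on $X=Y=\R^d$ and $c(x,y)=|x-y|^2$. In low dimension, the geometry of this cost replaces the assumption on the atoms. The case $d=1$ below is a property of the classical monotone plan, included for comparison.

\begin{theorem}\label{th:upper}
Let $\mu,\nu\in\PP(\R^d)$ have finite second moments. There is an optimal plan that has type $(1,1)$ if $d=1$, type $(2,1)$ if $d=2$, and countable type if $d=3$.
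\end{theorem}

We select the plan by secondary variational problems, a device familiar from the Monge problem \cite{AP}.

\begin{lemma}\label{lm:select}
Some optimal plan is an extreme point of $\Pimn$ and is concentrated on a $\sigma$-compact set $\Gamma$ for which the sets $K_x=\conv\Gamma_x$ satisfy:
\begin{enumerate}
\item[(a)] $(x'-x)\cdot(y'-y)\geq0$ for all $y\in K_x$ and $y'\in K_{x'}$;
\item[(b)] if $x\neq x'$, every point of $K_x\cap K_{x'}$ is an extreme point of $K_x$.
\end{enumerate}
The same holds with the two variables exchanged.
\end{lemma}

\begin{proof}
Let $\beta(x,y)=(x\cdot y,(x_iy_j)_{i,j})\in\R^{1+d^2}$, and let $\preceq$ be the lexicographic order. Since the second moments are finite, $\pi\mapsto\int\beta\,{\rm d}\pi$ is continuous on $\Pimn$. Its lexicographic maximizers are optimal and form a nonempty compact face. Let $\pi$ be an extreme point of this face.

Let $M$ be the set of pairs $((x,y),(x',y'))$ with $\beta(x'-x,y'-y)\prec0$. If $\theta(M)>0$ for some $\theta\in\Pi(\pi,\pi)$, then
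\[
\pi'=\pi+\frac12\int_M\big(\delta_{(x,y')}+\delta_{(x',y)}-\delta_{(x,y)}-\delta_{(x',y')}\big)\,{\rm d}\theta
\]
belongs to $\Pimn$, and $\int\beta\,{\rm d}(\pi'-\pi)=-\frac12\int_M\beta(x'-x,y'-y)\,{\rm d}\theta\succ0$. This is impossible. By Theorem \ref{th:Kellerer} and inner regularity, $\pi$ is concentrated on a $\sigma$-compact set $\Gamma$ on which $\beta(x'-x,y'-y)\succeq0$.

By convexity, this inequality extends to $y\in K_x$ and $y'\in K_{x'}$, which gives (a). If $x\ne x'$, $y\in K_{x'}$ and $y\pm w\in K_x$, then $\pm\beta(x'-x,w)\succeq0$. Hence $\beta(x'-x,w)=0$ and $w=0$, which gives (b).
\end{proof}

By (b), the interiors of the $K_x$ are disjoint, so only countably many $K_x$ have dimension $d$.

\begin{proof}[Proof of Theorem \ref{th:upper} for $d\le2$]
Take $\pi,\Gamma$ from Lemma \ref{lm:select} and use the notation of Lemma \ref{lm:atoms}. We may assume that $G_1,G_2\subset\Gamma$. The restriction of $\pi$ to $S\times\R^d$ is concentrated on $F_1\cup G_1\cup G_2$. The rest is concentrated on the Borel set
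\[
\Gamma'=\{(x,y)\in\Gamma:\ x\notin S,\ \dim K_x<d\}.
\]
If $d=1$, then $F_1\cup\Gamma'$ is a graph and we are done.

If $d=2$, let $L=\{(x,y)\in\Gamma':\Gamma^y=\{x\}\}$. This set is Borel because $\Gamma$ is $\sigma$-compact, and $G_1\cup G_2\cup L$ is an antigraph. By (b), the section $(\Gamma'\setminus L)_x$ consists of extreme points of $K_x$, and there are at most two of them. Hence $F_1\cup(\Gamma'\setminus L)$ is a union of two graphs.
\end{proof}

If $d=3$, the sets $K_x$ may be flat discs with uncountably many extreme points, and this count fails. We replace it with the following lemma.

\begin{lemma}\label{lm:entropy}
Let $\sigma\in\PP(\R^2)$ have compact support $Z$ and marginals $\sigma_1,\sigma_2$, and put $\eps=1/1800$. For $i=1,2$, let $Z_i(r)$ be the set of $z\in Z$ for which some $z'\in Z$ satisfies $\|z-z'\|_\infty\le r$ and $|z_i-z_i'|\geq\eps r$. Suppose that, for all small $r>0$, both $i$, and all Borel $U\subset\R$,
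\begin{equation}\label{eq:rare}
\sigma(\{z\in Z_i(r):z_i\in U\})\le\frac{\sigma_i(U)}{100}.
\end{equation}
Then $\sigma_1$ or $\sigma_2$ has an atom.
\end{lemma}

\begin{proof}
Suppose that both are nonatomic. Let $r_k=(2/3)^kr_0$, with $r_0$ small. We build nested finite partitions $\FF_k$ and $\GG_k$ of bounded intervals carrying $\sigma_1$ and $\sigma_2$, into intervals of length at most $r_k$. We regard them as partitions of $Z$, and write $H$ for the Shannon entropy under $\sigma$. The initial partitions are arbitrary.

Let $I\in\FF_k$, and enclose it in an interval $\bar I$ of length $r_k$. Choose a closed interval $J$ of length $r_k/9$ maximizing $\sigma_1(I\cap J)$, and write $\sigma_1(I\setminus J)=\delta\sigma_1(I)$ with $\delta\in[0,1]$. The middle third of $\bar I$ contains $100$ disjoint open intervals of length $2\eps r_k$ that miss $J$. One of them, $N$, satisfies $\sigma_1(I\cap N)\le\delta\sigma_1(I)/100$. Cut $I$ at the midpoint of $N$. Let $I_1$ be the part on the side of $J$ and $I_0$ the other part, so that $\sigma_1(I_0)\le\delta\sigma_1(I)$. The nonempty parts form $\FF_{k+1}$. We define $\GG_{k+1}$ in the same way.

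For $I'\in\GG_k$, call $I\times I'$ \emph{split} if both $I_0\times I'$ and $I_1\times I'$ have positive mass. A point $z\in Z$ in a split cell satisfies $z_1\in N$ or $z\in Z_1(r_k)$. By \eqref{eq:rare}, the total masses $m_0,m_1$ of the split cells above $I_0,I_1$ satisfy
\[
m_0\le\delta\sigma_1(I)/50,\qquad m_1\le\sigma_1(I)/50.
\]
The function $\Phi(a,b)=a\log\frac{a+b}a+b\log\frac{a+b}b$ is nondecreasing in each variable, concave and $1$-homogeneous, hence superadditive. It vanishes when $ab=0$. With $\delta'=\min(\delta,1/2)$, the contribution of $I$ to $H(\FF_{k+1}\mid\FF_k\vee\GG_k)$ is therefore
\[
\sum_{I'}\Phi\big(\sigma(I_0\times I'),\sigma(I_1\times I')\big)\le\frac{\sigma_1(I)}{50}\Phi(\delta,1)\le\frac{\sigma_1(I)}{25}\Phi(\delta',1-\delta').
\]
Since $(2/3)^6<1/9$, each member of $\FF_{k+6}$ inside $I$ has mass at most $(1-\delta')\sigma_1(I)$. A probability vector with entries at most $1-\delta'$ has entropy at least $\Phi(\delta',1-\delta')$. Indeed, if its largest entry is $p$, the entropy is at least $\Phi(p,1-p)$, and it is at least $\log2$ when $p\le1/2$. Summing over $I$, we get
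\[
H(\FF_{k+1}\mid\FF_k\vee\GG_k)\le\frac1{25}\big(H(\FF_{k+6})-H(\FF_k)\big),
\]
and likewise for $\GG_{k+1}$.

Put $H_k=H(\FF_k\vee\GG_k)$. We add the two inequalities and sum over $k<n$. As each step cuts an interval into at most two parts, we obtain
\[
H_n-H_0\le\frac6{25}\big(H(\FF_{n+5})+H(\GG_{n+5})\big)\le\frac{12}{25}(H_n+5\log2).
\]
So $H_n$ is bounded. But $H_n\geq H(\FF_n)\to\infty$, because $\sigma_1$ is nonatomic.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:upper} for $d=3$]
Suppose that the plan of Lemma \ref{lm:select} does not have countable type. Remove from $\Gamma$ a countable union of graphs and antigraphs of maximal mass. Restrict the plan to a compact subset of the remainder with positive mass, and normalize. Since (a) and (b) pass to subsets, we may assume that $\Gamma$ is compact and $\pi$ is nowhere deterministic. We still call its marginals $\mu,\nu$.

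\smallskip
\emph{Step 1: the conditional measures span flat discs.}
The Borel set $\{(x,y):\pi_x(\{y\})>0\}$ has countable sections, so it is $\pi$-null. Thus almost all $\pi_x$, and likewise almost all $\pi^y$, are nonatomic. So are $\mu$ and $\nu$.

For almost every $y$, the set $\Gamma^y$ has more than one point. By (b), almost every $\pi_x$ is concentrated on the extreme points of $K_x$. A line contains at most two of them, so $\pi_x$ vanishes on lines. Only countably many $K_x$ have dimension three. Hence, for almost every $x$, the compact convex set
\[
C_x=\conv\spt\pi_x\subset K_x
\]
has dimension exactly two. By (b), these sets have disjoint relative interiors. The same holds for $C^y=\conv\spt\pi^y$.

By Lusin's theorem, there are compact sets $A,B$ with $\pi(A\times B)>0$ on which these properties hold, and on which $x\mapsto(\pi_x,C_x)$ and $y\mapsto(\pi^y,C^y)$ are continuous for the weak and Hausdorff topologies.

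\smallskip
\emph{Step 2: a real parameter for the discs.}
Pick $(x_0,y_0)\in\spt(\pi|_{A\times B})$. Let $e$ be a unit normal to $C_{x_0}$, and let $P$ be the orthogonal projection onto $e^\perp$. After shrinking $A$ around $x_0$, all the sets $D_x=PC_x$, $x\in A$, contain a fixed closed disc of center $o$ and radius $\rho>0$. Then
\[
C_x=\{z+f_x(z)e:z\in D_x\},
\]
where $f_x$ is affine on $e^\perp$ and depends continuously on $x$. Put $s(x)=f_x(o)$ and $u_x=e-\nabla f_x$. The vector $u_x$ is normal to $C_x$.

For $x\ne x'$, the function $f_{x'}-f_x$ has no zero in the interior of $D_x\cap D_{x'}$. So $s$ is injective, and $s(x)\le s(x')$ implies
\begin{equation}\label{eq:order}
f_{x'}-f_x\geq0\ \text{ on }D_x\cap D_{x'},\qquad\rho|\nabla(f_{x'}-f_x)|\le s(x')-s(x).
\end{equation}
Moreover, for all $x,x'\in A$,
\begin{equation}\label{eq:cone}
\rho\,\dist(x'-x,\R u_x)\le|x'-x|\,|s(x')-s(x)|.
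\end{equation}
To see this, write $x'-x=\alpha u_x+\xi$ with $\xi\perp e$, so that $|\alpha|\le|x'-x|$. If $\xi\ne0$, apply (a) to the point of $C_{x'}$ above $o$ and the point of $C_x$ above $o+\rho\xi/|\xi|$. This gives $\alpha(s(x')-s(x))-\rho|\xi|\geq0$, and \eqref{eq:cone} follows.

Shrinking $B$ around $y_0$, we obtain in the same way a continuous injection $t:B\to\R$ and normals $v_y$ to $C^y$, with the analogous estimates.

\smallskip
\emph{Step 3: a lower bound on the conditional masses.}
Let $\kappa=\pi(A\times B)/3$. Starting from $A_0=A$ and $B_0=B$, define the compact sets
\[
A_{j+1}=\{x\in A_j:\pi_x(B_j)\geq\kappa\},\qquad B_{j+1}=\{y\in B_j:\pi^y(A_j)\geq\kappa\}.
\]
At step $j$, the product loses mass at most $\kappa\mu(A_j\setminus A_{j+1})+\kappa\nu(B_j\setminus B_{j+1})$. The total loss is at most $2\kappa$. Replacing $A,B$ by $\bigcap_j A_j,\bigcap_j B_j$, we keep $\pi(A\times B)>0$ and gain
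\begin{equation}\label{eq:core}
\pi_x(B)\geq\kappa\quad(x\in A),\qquad\pi^y(A)\geq\kappa\quad(y\in B).
\end{equation}

\smallskip
\emph{Step 4: the two normals are orthogonal.}
Let $\Lambda=\spt(\pi|_{A\times B})$. Every $(x,y)\in\Lambda$ satisfies
\[
y\in C_x,\qquad x\in C^y,\qquad u_x\cdot v_y=0.
\]
These conditions are closed, so it suffices to check them almost everywhere, and only the last needs proof. Fix $y\in B$. Since $\pi^y$ is nonatomic, $\pi^y$-a.e.\ $x\in A$ is a limit of points $x_n\in A\cap C^y$ with $x_n\ne x$. The unit vectors $(x_n-x)/|x_n-x|$ are orthogonal to $v_y$, and by \eqref{eq:cone} their distance from $\R u_x$ tends to zero. Hence $u_x\cdot v_y=0$.

For $(x,y),(x',y')\in\Lambda$, we have $f_x(Py)-f_{x'}(Py)=u_{x'}\cdot(y-y')$. Using $u_{x'}\perp v_{y'}$ and the analogue of \eqref{eq:cone} on $B$, we find a constant $M$ such that
\begin{equation}\label{eq:flat}
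|f_{x'}(Py)-f_x(Py)|\le|u_{x'}|\dist(y-y',\R v_{y'})\le M|y-y'|\,|t(y)-t(y')|.
\end{equation}

\smallskip
\emph{Step 5: conclusion.}
Let $\sigma$ be the image of the normalized measure $\pi|_{A\times B}$ under $(x,y)\mapsto(s(x),t(y))$. Its support is the image of $\Lambda$, and its marginals are nonatomic. We verify \eqref{eq:rare} for $i=1$. The case $i=2$ is symmetric, and Lemma \ref{lm:entropy} then gives a contradiction.

The maps $s,t$ have uniformly continuous inverses. So there is $\omega=\omega(r)>0$, tending to zero with $r$, such that $|s(x)-s(x')|\le r$ implies that $D_x,D_{x'}$ are within Hausdorff distance $\rho\omega$, and $|t(y)-t(y')|\le r$ implies $M|y-y'|\le\omega$.

Fix $x\in A$, and suppose that $(x,y),(x',y')\in\Lambda$ satisfy
\[
\eps r\le s(x')-s(x)\le r,\qquad|t(y')-t(y)|\le r.
\]
Let $x^*$ minimize $s$ on the compact set $\{w\in A:s(w)\geq s(x)+\eps r\}$. This point depends only on $x$ and $r$, and $s(x^*)\le s(x')$. Put $g=f_{x^*}-f_x$, $g'=f_{x'}-f_{x^*}$ and $z=Py$.

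The point $(z+\omega o)/(1+\omega)$ lies in each of $D_x$, $D_{x^*}$ and $D_{x'}$. Indeed, $z=z'+w$ with $z'$ in the set considered and $|w|\le\rho\omega$, so the point is a convex combination of $z'$ and $o+w/\omega$. Since $g(o),g'(o)\le r$, \eqref{eq:order} gives $g(z)\geq-\omega r$ and $g'(z)\geq-\omega r$. By \eqref{eq:flat}, $g(z)+g'(z)\le\omega r$. Thus $|g(z)|\le2\omega r$, and $\ell=g/g(o)$ satisfies
\[
|\ell(Py)|\le2\omega/\eps.
\]
The function $\ell$ depends only on $x$ and $r$. By \eqref{eq:order}, it belongs to the compact family $\mathcal L$ of affine functions on $e^\perp$ with $\ell(o)=1$ and $|\nabla\ell|\le1/\rho$. The case $s(x')<s(x)$ gives a second such function. Therefore
\[
\pi_x\big(\{y\in B:(s(x),t(y))\in Z_1(r)\}\big)\le2\sup_{w\in A,\ \ell\in\mathcal L}\pi_w\big(\{|\ell\circ P|\le2\omega/\eps\}\big).
\]
The functions $(w,\ell)\mapsto\pi_w(\{|\ell\circ P|\le\eta\})$ are upper semicontinuous on $A\times\mathcal L$. They decrease to zero as $\eta\downarrow0$, because the zeros of $\ell\circ P$ in $C_w$ lie on a line. By Dini's theorem the convergence is uniform. Hence the right side is at most $\kappa/100$ for all small $r$. Integrating in $x$ and using \eqref{eq:core}, we obtain \eqref{eq:rare}.
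\end{proof}

\section{Sharpness in the Plane and Failure in Dimension Four}\label{sec:lower}

We now place towers in Euclidean space so that $\gamma$ becomes the only optimal plan.

\begin{definition}
A \emph{realization} of $E\subset A\times B$ in $\R^d$ consists of continuous injections $x:A\to\R^d$, $y:B\to\R^d$ and continuous functions $\varphi:A\to\R$, $\psi:B\to\R$ such that
\[
\Delta(a,b):=\varphi(a)+\psi(b)-x(a)\cdot y(b)\geq0,
\]
with equality exactly on $E$.
\end{definition}

\begin{lemma}\label{lm:limit}
Consider a rigid tower, and let $\mathcal R_n$ be a set of realizations of level $n$ in $\R^d$, nonempty at the first level. Suppose that each member of $\mathcal R_n$, composed with the parent maps, is a limit of members of $\mathcal R_{n+1}$. Then $E$ has a realization, and the image of $\gamma$ is the unique optimal plan between its marginals.
\end{lemma}

\begin{proof}
Regard realizations as functions on $A\sqcup B$. Given $R_n\in\mathcal R_n$, choose $0<\eps_n\le\eps_{n-1}/2$ so small that any perturbation of size $2\eps_n$ keeps $\Delta>0$ above the non-edges of level $n$, and keeps apart the points above distinct vertices of $A_n$, and of $B_n$. Then choose $R_{n+1}\in\mathcal R_{n+1}$ within $\eps_n$ of $R_n$. The uniform limit is a realization of $E$.

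For fixed marginals, the quadratic cost of a plan differs by a constant from twice the integral of $\Delta$. So the optimal plans are those concentrated on the image of $E$, and rigidity gives uniqueness.
\end{proof}

The obstruction in part (i) below is a family of paths with no measurable orientation. It goes back to Laczkovich \cite{Laczkovich}; what we add is its realization by the quadratic cost in the plane.

\begin{theorem}\label{th:lower}
There are compactly supported $\mu,\nu\in\PP(\R^d)$ with a unique optimal plan such that:
\begin{enumerate}
\item[(i)] for $d=2$, the plan is not a sum of two deterministic plans;
\item[(ii)] for $d\geq4$, the plan is nowhere deterministic.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (i)]
For $n\geq1$, let level $n$ be the path $0,1,\dots,m$, where $m=2^n$, with the even vertices in $A_n$ and the odd ones in $B_n$. The children of $k$ are $k^+=k$ and $k^-=2m-k$. Thus level $n+1$ consists of two copies of level $n$ glued at $m$. The tower is rigid, since every function on the edges of a path has the form $f(a)+g(b)$.

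Let $\mathcal R_n$ contain all the realizations in $\R^2$. Write $z_k$ for the position of vertex $k$, and $h_k$ for its value of $\varphi$ or $\psi$. For $n=1$, take $z_k=(k-1,0)$ and $h_k=0$. Given a member of $\mathcal R_n$, put $w_k=z_{k+1}-z_{k-1}\neq0$ for $0<k<m$. Since $\Delta$ vanishes on edges,
\[
w_k\cdot w_{k+1}=\Delta(k-1,k+2)>0\qquad(1\le k\le m-2).
\]
Let $\xi_k=\eta w_k^\perp$ for $0<k<m$, where $\eta>0$ and $\perp$ is the rotation by a right angle. Put $\xi_0=\xi_1$ and $\xi_m=0$. The number $\alpha_k=\xi_k\cdot z_l$ is the same for all neighbours $l$ of $k$. Define $\beta_m=0$ and $\beta_k=\xi_k\cdot\xi_{k+1}-\beta_{k+1}$, and set
\[
z_{k^\pm}'=z_k\pm\xi_k,\qquad h'_{k^\pm}=h_k\pm\alpha_k+\beta_k.
\]
For signs $\tau,\tau'$, the new function $\Delta'$ satisfies
\[
\Delta'\big(k^\tau,(k+1)^{\tau'}\big)=(1-\tau\tau')\,\xi_k\cdot\xi_{k+1}.
\]
This is zero if $\tau=\tau'$ or $k=m-1$, that is, on the new edges. Otherwise it is positive. For small $\eta$, $\Delta'$ remains positive above the old non-edges, and the positions on each side are distinct. Letting $\eta\to0$, we see that Lemma \ref{lm:limit} applies.

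Suppose that $\gamma$ is concentrated on the disjoint union of a graph $F$ and an antigraph $G$, and put $\chi=\mathbf 1_F-\mathbf 1_G$. Recording the copy chosen at each level identifies $(E,\gamma)$ with $E_n\times\{\pm\}^{\mathbb N}$ and its uniform measure. Each set $E_n\times\{\tau\}$ is a path, and almost every such path lies in $F\cup G$. Assign each edge of $F$ to its endpoint in $A$, and each edge of $G$ to its endpoint in $B$. This assignment is injective. So once an edge of the path is assigned to its later endpoint, all subsequent edges are too. Hence $\chi$ alternates in sign along the path, with at most one exception.

Let $e\in E_j$ with $j<n$. The path is a concatenation of copies of level $j+1$, and in each copy the two lifts of $e$ have positions of opposite parity. Their values of $\chi$ cancel in all copies but at most one. Therefore $|\int_{[e]}\chi\,{\rm d}\gamma|\le2^{1-n}$. Letting $n\to\infty$ for each $e$ gives $\chi=0$ almost everywhere, whereas $|\chi|=1$ almost everywhere. So $\gamma$ does not have type $(1,1)$.

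To exclude the types $(2,0)$ and $(0,2)$ as well, add two pieces and normalize: one source sending mass to three targets, and one target receiving mass from three sources. On each of the three pieces, $\Delta$ is $\frac12|x-y|^2$ plus bounded functions of $x$ and of $y$. Translate the pieces far apart, carrying these functions along. Then $\Delta>0$ between different pieces, so the sum of the three plans is the unique optimal plan.
\end{proof}

\begin{proof}[Proof of (ii)]
It suffices to treat $d=4$. We realize the tower of Lemma \ref{lm:tower} through incidences between points and lines. Suppose that $(p,t):A_n\to\R^2$ and $(q,s):B_n\to\R^2$ are injective, and that
\[
D(a,b):=p(a)q(b)+t(a)-s(b)
\]
vanishes exactly on $E_n$. Then
\[
x=(p,t,p^2,pt),\qquad y=(2qs,2s,-q^2,-2q),\qquad\varphi=t^2,\qquad\psi=s^2
\]
is a realization in $\R^4$, because $\Delta=D^2$. Let $\mathcal R_n$ consist of the realizations of this form. At level $0$, take $p=t=q=s=0$.

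Given a member of $\mathcal R_n$, lift $p,t$ to $\hat A$ and $q,s$ to $\hat B$. Perturb all their values slightly so that they become algebraically independent over $\mathbb Q$. The resulting numbers $\omega_{(a,b)}=D(a,b)$, for $(a,b)\in\hat A\times\hat B$, are linearly independent over $\mathbb Q$, since the monomial $p(a)q(b)$ occurs in only one of them. On level $n+1$, define
\begin{align*}
p(a,k)&=p(a),&t(a,k)&=t(a)+\sum_{e\in\hat E}k_e\omega_e,\\
q(b,l)&=q(b),&s(b,l)&=s(b)+\sum_{e\in\hat E}l_e\omega_e.
\end{align*}
Both maps are injective, and
\[
D\big((a,k),(b,l)\big)=\omega_{(a,b)}+\sum_{e\in\hat E}(k_e-l_e)\omega_e.
\]
By linear independence, this vanishes exactly when $(a,b)\in\hat E$ and $l=k+\mathbf 1_{(a,b)}$. These are the edges \eqref{eq:tower}, so we have a member of $\mathcal R_{n+1}$. The integer $N$ is fixed, while for $e\in\hat E$ the numbers $\omega_e$ tend to zero with the perturbation. Hence Lemma \ref{lm:limit} applies, and the unique optimal plan is nowhere deterministic by Lemma \ref{lm:tower}.
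\end{proof}

\begin{remark}
By Theorems \ref{th:upper} and \ref{th:lower}, the least number of deterministic plans that works for all planar measures is three, and countably many work for all measures exactly when $d\le3$. We do not know whether finitely many always suffice when $d=3$.
\end{remark}

\end{document}
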